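# Girosi's Approximation Estimate in $L^p$ without Symmetrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kon, Raphael and Williams bounded the weighted sup-norm error of $n$-term approximation in the range of an integral operator on $L^p(\mathbb R^d)$, in terms of the VC dimension of the kernel. We give a short proof of their theorem from first principles, with a slightly smaller bound and no additive $\epsilon$. Its probabilistic part consists of multiplying out one product. No second sample, random signs or concentration inequality is needed. Applications are given to Sobolev spaces and to the exponent in the Vapnik–Chervonenkis inequality.

## 1. Introduction

Girosi [6] used statistical learning theory (SLT) to approximate an integral $f(x)=\int K(x,t)\lambda(t)\,dt$, with $\lambda\in L^1$, uniformly by $n$ of the functions $K(\cdot,t)$. Barron [1] had argued similarly for neural networks. The main theorem of Kon, Raphael and Williams [10, Theorem 2] allows $\lambda\in L^p$. Suppose that $g\in L^q$ and $k$ are positive weights, where $1/p+1/q=1$, and that $K(x,t)/(g(t)k(x))$ is essentially bounded by $\tau$ and has VC dimension $h$. Their theorem gives, for each $\epsilon>0$, an $n$-term approximation with weighted error at most

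$$4\tau\|g\|_{L^q}\|\lambda\|_{L^p}\sqrt{\frac{h\ln\frac{2en}{h}+\ln 4}{n}}+\epsilon. \tag{1}$$

In [10], Hölder's inequality reduces (1) to Girosi's estimate, which rests on the VC bound quoted from [14]. The difficulty lies in that bound. The simplest earlier proof we know of such a bound is the one in Devroye and Lugosi [5, Chapters 2–4]. It introduces an independent second sample, exchanges the two samples by random signs, applies a sub-Gaussian maximal inequality conditionally on the points, and counts the subsets cut out of those points. Portier's recent elementary treatment of relative deviations [11] has the same four stages.

There are other routes. Csikós and Mustafa [3] present a proof without symmetrization for finite ground sets, using Chernoff's bound and an induction on the accuracy, with a much larger constant. Gnecco and Sanguineti [7] remove the logarithm from Girosi's estimate, with an unspecified constant, by quoting bounds on Rademacher complexity.

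We replace the first three of the four stages by one identity. For a set $C$ and a random sample $t_1,\dots,t_n$ from a distribution $P$, multiply out

$$\prod_{i=1}^n\Big((1-\theta)+\theta\,\mathbf 1_C(t_i)+\theta\,(1-P(C))\Big).$$

Up to a weight, each term is a conditional probability that $C$ cuts a prescribed subset out of part of the sample. Replacing "$C$" by "some set of the family" gives a single majorant for the whole family. Its mean is at most the number of subsets that can be cut out, and taking a logarithm finishes the proof.

For a single set, expanding a product over subsets of indices is the way Impagliazzo and Kabanets [8] prove Chernoff's bound. Products of linear factors, and the estimate we use for their logarithms, are familiar from prediction and betting [2, 16]. The counting lemma is classical [12, 13, 15], the passage to level sets is Vapnik's [14], and the choice of sampling measure comes from [6, 10]. What we believe to be new is Proposition 2 and its proof.

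Section 2 fixes notation and proves the counting lemma. Section 3 proves the product inequality and the theorem. Section 4 contains two applications, on which the main proof does not depend.

## 2. VC Background and Definitions

Write $[n]=\{1,\dots,n\}$. The *trace* of a set $C$ on a tuple $(t_1,\dots,t_n)$ is $\{i\in[n]:t_i\in C\}$.

**Definition 1.** A family of sets *shatters* a finite set $R$ if every subset of $R$ equals $R\cap C$ for some member $C$. Its *VC dimension* is the largest size of a shattered set. As in [10], the VC dimension of a kernel $\phi(x,t)$ is that of the family of sets $\{t:\phi(x,t)\ge\alpha\}$, where $x\in\mathbb R^d$ and $\alpha\in\mathbb R$.

**Lemma 1** (Sauer, Shelah, Vapnik–Chervonenkis). *If $1\le h\le n$, a family of VC dimension at most $h$ has at most $(en/h)^h$ traces on any $n$-tuple.*

**Proof:** The traces form a family $\mathcal A$ of subsets of $[n]$ of VC dimension at most $h$. Fix $0<w\le1$. We show by induction on $n$ that, for all $n,h\ge0$, such a family satisfies $|\mathcal A|\le w^{-h}(1+w)^n$. The choice $w=h/n$ then gives the lemma.

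If $n=0$ or $h=0$, then $|\mathcal A|\le1$. Otherwise let $\mathcal A'$ consist of the sets $B\subseteq[n-1]$ for which at least one of $B$ and $B\cup\{n\}$ is in $\mathcal A$, and let $\mathcal A''$ consist of those for which both are. If $\mathcal A'$ shatters $R$, so does $\mathcal A$. If $\mathcal A''$ shatters $R$, then $\mathcal A$ shatters $R\cup\{n\}$. Hence

$$|\mathcal A|=|\mathcal A'|+|\mathcal A''|\le (w^{-h}+w^{1-h})(1+w)^{n-1}=w^{-h}(1+w)^n.\qquad\blacksquare$$

Let $t_1,\dots,t_n$ be independent points drawn from a probability space $(T,P)$. We write $\mathbb E$ for expectation over this sample, and set

$$D(u)=\frac1n\sum_{i=1}^n u(t_i)-\int u\,dP .$$

The error in [10] is measured in the norm $\|f\|_{L^\infty,1/k}=\operatorname{ess\,sup}_x|f(x)/k(x)|$, so we work with essential suprema. Families $\{C_z\}$ of subsets of $T$ are indexed by a $\sigma$-finite measure space. All functions, including $(z,t)\mapsto\mathbf 1_{C_z}(t)$, are assumed jointly measurable. By Tonelli's theorem, if $F\ge 0$ then $F^*(y)=\operatorname{ess\,sup}_zF(z,y)$ is measurable, and $F(z,y)\le F^*(y)$ for almost all $(z,y)$. So for any probability measure $\mu$,

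$$\operatorname*{ess\,sup}_z\int F(z,y)\,d\mu(y)\le\int F^*(y)\,d\mu(y). \tag{2}$$

For a countable family with counting measure, these are ordinary suprema.

## 3. Proving Girosi's Estimate in $L^p$

**Proposition 2.** *Suppose that $\{C_z\}$ has at most $N$ traces on every $n$-tuple. Then for $0<\theta<1$,*

$$\mathbb E\,\operatorname*{ess\,sup}_z\ \prod_{i=1}^n\Big(1+\theta\big(\mathbf 1_{C_z}(t_i)-P(C_z)\big)\Big)\le N. \tag{3}$$

**Proof:** For $A\subseteq S\subseteq[n]$ put

$$\chi^z_{A,S}=\prod_{i\in A}\mathbf 1_{C_z}(t_i)\prod_{i\in S\setminus A}\big(1-\mathbf 1_{C_z}(t_i)\big),\qquad \chi_{A,S}=\operatorname*{ess\,sup}_z\chi^z_{A,S}.$$

The function $\chi_{A,S}$ takes the values $0$ and $1$, and it equals $1$ only if some trace meets $S$ exactly in $A$. Thus $\sum_{A\subseteq S}\chi_{A,S}\le N$ for each $S$.

Let $\mathbb E_A$ denote integration over the points $t_i$ with $i\notin A$. Let $w_S=\theta^{|S|}(1-\theta)^{n-|S|}$, so that $\sum_S w_S=1$. The $i$th factor in (3) is $(1-\theta)+\theta\mathbf 1_{C_z}(t_i)+\theta(1-P(C_z))$. Multiplying out, the product equals

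$$\sum_S w_S\sum_{A\subseteq S}\big(1-P(C_z)\big)^{|S\setminus A|}\prod_{i\in A}\mathbf 1_{C_z}(t_i)=\sum_S w_S\sum_{A\subseteq S}\mathbb E_A\,\chi^z_{A,S}.$$

By (2), its essential supremum is at most $\sum_S w_S\sum_{A\subseteq S}\mathbb E_A\chi_{A,S}$. The mean of this majorant is $\sum_S w_S\,\mathbb E\sum_{A\subseteq S}\chi_{A,S}\le N$. ∎

We now prove the main theorem. The case $\lambda=0$ is excluded only because $f$ and its approximation then both vanish.

**Theorem 3.** *Let $1\le p<\infty$, $1/p+1/q=1$ and $0\ne\lambda\in L^p(\mathbb R^d)$. Let $g\in L^q(\mathbb R^d)$ and $k$ be positive functions such that*

$$\phi(x,t)=\frac{K(x,t)}{g(t)k(x)}$$

*satisfies $|\phi|\le\tau$ almost everywhere and has VC dimension at most $h$. Put $f(x)=\int K(x,t)\lambda(t)\,dt$. Then for every $n\ge h$ there are $t_1,\dots,t_n\in\mathbb R^d$, with $c_i=\operatorname{sgn}\lambda(t_i)=\pm1$, such that*

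$$\left\|f-\frac1n\sum_{i=1}^n c_i\|\lambda g\|_{L^1}\frac{K(\cdot,t_i)}{g(t_i)}\right\|_{L^\infty,1/k}\le4\tau\|\lambda g\|_{L^1}\sqrt{\frac{h\ln\frac{en}{h}+\ln2}{n}}. \tag{4}$$

*By Hölder's inequality, the right side is at most (1) with $\epsilon=0$.*

**Proof:** Put $L=\|\lambda g\|_{L^1}$ and $c=\operatorname{sgn}\lambda$. Draw the sample from $T=\{\lambda\ne0\}$ according to $dP=|\lambda|g\,dt/L$. Since $f(x)/k(x)=L\int c\,\phi(x,\cdot)\,dP$, the left side of (4) is

$$L\operatorname*{ess\,sup}_x\big|D\big(c\,\phi(x,\cdot)\big)\big|.$$

*Step 1: level sets.* Let $C_{x,\alpha}$ be the symmetric difference of $\{t\in T:\phi(x,t)\ge\alpha\}$ and $\{c=-1\}$. Checking the cases $c(t)=1$ and $c(t)=-1$ shows that

$$c(t)\phi(x,t)+\tau=\int_{-\tau}^{\tau}\mathbf 1_{C_{x,\alpha}}(t)\,d\alpha\qquad\text{whenever }|\phi(x,t)|\le\tau .$$

Since $D$ vanishes on constants, Fubini's theorem gives, for almost every sample,

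$$D\big(c\,\phi(x,\cdot)\big)=\int_{-\tau}^{\tau}D(\mathbf 1_{C_{x,\alpha}})\,d\alpha\qquad\text{for almost every }x. \tag{5}$$

Let $\{C_z\}$ consist of the sets $C_{x,\alpha}$ and their complements in $T$, indexed by two copies of $\mathbb R^{d+1}$ with Lebesgue measure. Taking symmetric differences with a fixed set preserves the number of traces. So by Lemma 1 this family has at most $N=2(en/h)^h$ traces on any $n$-tuple.

*Step 2: the sample.* Put $\theta=\sqrt{(\ln N)/n}$. We claim that with positive probability

$$D(\mathbf 1_{C_z})\le2\theta\qquad\text{for almost every }z. \tag{6}$$

If $\theta\ge1/2$, every sample has this property. If $\theta<1/2$, Proposition 2 shows that, with positive probability, the product in (3) is at most $N$ for almost every $z$. For $|y|\le1/2$ we have $\ln(1+y)\ge y-y^2$, since the difference vanishes at $0$ and has derivative $y(1+2y)/(1+y)$. Taking the logarithm of the product therefore gives

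$$n\theta\,D(\mathbf 1_{C_z})-n\theta^2\le\ln N=n\theta^2,$$

which is (6).

Fix a sample satisfying (5) and (6). Complementation changes the sign of $D(\mathbf 1_C)$, so $|D(\mathbf 1_{C_{x,\alpha}})|\le2\theta$ for almost every $(x,\alpha)$. By (5), $|D(c\,\phi(x,\cdot))|\le4\tau\theta$ for almost every $x$. This is (4). ∎

**Remark (the case $n<h$).** No range of $n$ is stated in [10]. Almost every sample has error at most $2\tau L$, so (1) holds with $\epsilon=0$ whenever its radicand is at least $1/4$. This covers $h/5\le n<h$, because the concave function $r\ln(2e/r)$ exceeds $1/4$ at $r=1$ and at $r=5$.

If $n<h$ and the radicand is below $1/4$, then (1) is undefined or false in general. To see this, take $d=p=\tau=1$ and $g=k=1$, and let $\lambda$ be a positive probability density. Divide the line into $M\ge h$ intervals of equal mass. Let $K(x,\cdot)$ run through the functions $1-2\cdot\mathbf 1_U$, where $U$ is a union of at most $h-1$ of the intervals, each function occurring for a set of $x$ of positive measure. This kernel has VC dimension $h$. Given $n$ points, take $U$ to be the union of the intervals containing them. For the corresponding $x$ the approximation equals $-1$, while $f(x)\ge1-2n/M$. So for large $M$ the error is arbitrarily close to $2$.

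We have thus proved [10, Theorem 2] for every pair $(n,h)$ for which it holds.

## 4. Applications

Let $G_s$ be the Bessel kernel, whose Fourier transform is $(1+4\pi^2|\xi|^2)^{-s/2}$. The Sobolev space $\mathcal L^p_s(\mathbb R^d)$ consists of the functions $f=G_s*\lambda$ with $\lambda\in L^p$, normed by $\|f\|_{\mathcal L^p_s}=\|\lambda\|_{L^p}$. In [10, Corollary 3], a limiting argument that may discard terms is used to remove $\epsilon$ for this kernel. That argument is no longer needed.

**Corollary 4.** *Let $s>d$ and $0\ne f=G_s*\lambda\in\mathcal L^p_s(\mathbb R^d)$. Suppose that $K(x,t)=G_s(x-t)$ satisfies the hypotheses of Theorem 3 with given $g,k,\tau,h$. For every $n\ge h$ there are points $t_i$ and signs $c_i=\operatorname{sgn}\lambda(t_i)$ with*

$$\left\|f-\frac1n\sum_{i=1}^n c_i\|\lambda g\|_{L^1}\frac{G_s(\cdot-t_i)}{g(t_i)}\right\|_{L^\infty,1/k}\le4\tau\|g\|_{L^q}\|f\|_{\mathcal L^p_s}\sqrt{\frac{h\ln\frac{en}{h}+\ln2}{n}}.$$

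**Proof:** Apply Theorem 3 and Hölder's inequality. ∎

For the second application we estimate the logarithm more carefully. Proposition 2 then gives the tail bound that Hoeffding's inequality would give if the family had only $N$ members.

**Corollary 5.** *Under the hypothesis of Proposition 2, for $0<\delta\le1/8$,*

$$\Pr\Big\{\operatorname*{ess\,sup}_z D(\mathbf 1_{C_z})>\delta\Big\}\le N e^{-2n\delta^2}.$$

**Proof:** Fix $z$ and put $\rho=P(C_z)$. For $0\le\theta\le1/2$ let $a=1-\theta\rho$, $b=a+\theta$ and

$$H(\theta)=\Big(\rho+\frac\theta4\Big)\ln b+\Big(1-\rho-\frac\theta4\Big)\ln a .$$

If $D(\mathbf 1_{C_z})>\delta$, the product in (3) with $\theta=4\delta$ exceeds $e^{nH(4\delta)}$. By Markov's inequality it suffices to prove $H(\theta)\ge\theta^2/8$. As $H(0)=0$, we need only show $H'(\theta)\ge\theta/4$.

Put $u=\frac12-\rho$ and $m=(a+b)/2=1+\theta u$. We have $ab\le m^2$ and $\ln(b/a)=2\operatorname{artanh}\frac{\theta}{2m}\ge\frac\theta m+\frac{\theta^3}{12m^3}$. Therefore

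$$H'(\theta)=\frac14\ln\frac ba+\frac{\theta u^2}{ab}\ge\frac{\theta}{4m^2}\Big(m+\frac{\theta^2}{12m}+4u^2\Big).$$

Since $m^2=m+m\theta u$, it remains to check that $\theta^2/(12m)+4u^2\ge m\theta u$. This is clear if $u\le0$ or $4u\ge m\theta$. Otherwise $m<1+m\theta^2/4\le1+m/16$, so $m^3<(16/15)^3<4/3$. The arithmetic–geometric mean inequality then gives

$$\frac{\theta^2}{12m}+4u^2\ge\frac{2\theta u}{\sqrt{3m}}\ge m\theta u.\qquad\blacksquare$$

**Remarks.** Suppose that $n\ge32\ln N$ in Theorem 3, and put $\delta=\sqrt{(\ln N)/(2n)}$. By the last proof, if the product in (3) with $\theta=4\delta$ is at most $N$, then $D(\mathbf 1_{C_z})\le\delta$. Using this in Step 2 lowers the constant $4$ in (4) to $\sqrt2$.

Devroye [4] obtained the exponent $2n\delta^2$ with traces counted on $n^2$ points. A two-sided form of Corollary 5, for all $\delta$, is stated in [9] and attributed there to Vapnik and Chervonenkis. The reduction to a union bound in [9] treats $D(\mathbf 1_C)$ as a function of the trace of $C$. Since the trace does not determine $P(C)$, that argument does not establish the inequality.

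## 5. Conclusion

The usual proofs introduce a second sample because $P(C)$ cannot be read off from the trace of $C$. In Proposition 2, the powers of $1-P(C)$ arise instead from integrating out points of the original sample, and the count of traces applies directly. Together with Lemma 1, that one expansion yields the theorem of [10].

Like the earlier arguments, this one shows that suitable points $t_i$ exist without constructing them. It also keeps the factor $\ln(n/h)$, which chaining removes at the cost of a larger constant and a longer proof.
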